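# A Dichotomy for Random-Feature Learning of Tensor-Power Kernels on Vertically Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated doubly stochastic kernel learning (FDSKL) trains shift-invariant kernel machines on vertically partitioned data with communication independent of the dimension. We determine how far this approach extends among tensor-power kernels. Here a sample consists of $m$ records over a fixed finite alphabet, and the fields of each record are split among the workers. The kernel is the product over records of a fixed normalized base kernel with values in $(-1,1]$.

There are only two cases. Suppose that the workers can recode their fields in an abelian group so that the base kernel depends only on the difference of the summed codes, and equals 1 only at difference zero. Then, for differentiable convex Lipschitz losses, a signed variant of FDSKL uses $O(1)$ bits per feature, and its total communication is independent of $m$. For every other base kernel, a linear model of bounded norm on data-independent features reaches a small constant pointwise error only if some feature costs $\Omega(m)$ bits, the order of the raw sample. This holds for any number of features and any training method. Without the norm bound, $t$ features of $B\ge1$ bits each need $tB=\Omega(m^{1/3})$. One of the hard kernels can be learned with $O(1)$ bits by comparing samples in pairs, so for that kernel the obstacle lies in the random features.

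## 1. Introduction

Data are vertically partitioned when several organizations hold different attributes of the same individuals. Useful signals then often combine attributes from different owners. Suppose that a lender knows the repayments $u^1,\dots,u^m$ of a customer over $m$ months, and a bank knows the deposits $v^1,\dots,v^m$. One might compare customers by a Gaussian kernel on the ratios $u^j/v^j$, or by a Gaussian kernel on their logarithms. On one machine the two choices are equally easy. We show that across two machines they can require $\Theta(m)$ and $O(1)$ bits per bounded random feature, respectively.

Early methods for this setting merged local kernel matrices (Yu et al., 2006) or restricted the model to a function of a sum of local terms (Wan et al., 2007). Gu et al. (2020) introduced FDSKL, which combines random Fourier features (Rahimi and Recht, 2007) with doubly stochastic gradients (Dai et al., 2014). The phase of a Fourier feature is a sum of local terms, so a feature costs a constant number of scalars per worker. On the negative side, Chen et al. (2017) bounded the number of rounds for a class of optimization methods on partitioned features. There are also centralized lower bounds on the magnitude and number of random features (Daniely et al., 2017; Kamath et al., 2020). These bounds do not concern the communication needed to evaluate a feature.

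However, Gu et al. pose their learning problem for an arbitrary positive definite kernel, while their features require shift invariance. The optimization method does not need this restriction, and on one machine every normalized kernel has bounded approximate features. One may therefore hope that better features would extend FDSKL to many more kernels. To our knowledge, no characterization of the kernels for which this is possible was known.

We give one for tensor powers of a fixed finite base kernel. Its algebraic condition is related to the cancellation conditions of additive measurement (Krantz et al., 1971) and to the abelian embeddings of Bhangale et al. (2022), surveyed by Minzer (2026). The closest general results are the inverse theorems of Bhangale et al. (2024). Their Lemma 1.5 turns a correlation $\varepsilon$ into structure of strength $\exp(-\varepsilon^{-O(1)})$, whereas a linear communication bound calls for $\varepsilon=2^{-\Omega(m)}$. Particular hard kernels resemble mixing in quasirandom groups (Gowers, 2008) or random access codes (Nayak, 1999). Our argument treats all of them at once, for any fixed number of workers. It borrows three ideas from quantum information: witnesses against product states (Horodecki et al., 1996), conditioning on local measurements (Brandão and Harrow, 2013), and tensorization of separable operators (Harrow and Montanaro, 2013).

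**Contributions.** For tensor-power kernels under Assumption 1 below, we prove the following.

1. If the base kernel is *abelian* (Definition 2), a signed variant of FDSKL reaches any fixed accuracy with communication independent of $m$.
2. Otherwise, every sufficiently accurate linear model of bounded norm on data-independent features has a feature that costs $\Omega(m)$ bits. This order is tight. We also give bounds for unrestricted coefficients and for nonlinear readouts.
3. A Gaussian kernel on a continuous scalar function of the fields is abelian on all finite grids exactly when that function is additive. Some non-abelian kernels can still be learned with $O(1)$ or $O(\log m)$ bits by other means.

## 2. Random Features for Vertically Partitioned Records

We state the problem, recall the doubly stochastic iteration, and then define abelian kernels.

### 2.1 Problem Statement

There are $q\ge2$ workers. Worker 1 is active and holds the labels. A *record* is an element $z=(z_1,\dots,z_q)$ of a finite set $\mathcal Z=\mathcal Z_1\times\dots\times\mathcal Z_q$ of size $n$. A sample is $x=(x^1,\dots,x^m)\in\mathcal Z^m$, of which worker $\ell$ holds $x_{\mathcal G_\ell}=(x^1_\ell,\dots,x^m_\ell)$. A base kernel $k$ on $\mathcal Z$ defines

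$$K_m(x,x')=\prod_{j=1}^m k(x^j,x'^j).$$

The product is over records, and $k$ need not factor over workers. For a training set $\mathcal S$, let $f_*$ minimize

$$\mathbb E_{(x,y)\in\mathcal S}\,L(f(x),y)+\frac\lambda2\|f\|_{\mathcal H}^2$$

over the reproducing kernel Hilbert space $\mathcal H$ of $K_m$, where $\lambda>0$.

**Assumption 1.**

1. The kernel $k$ is real, symmetric and positive semidefinite, with $k(z,z)=1$ and $k(z,z')>-1$.
2. The loss is convex and differentiable in its first argument, and $|L'|\le M$.
3. Some label $y_0$ has $L'(0,y_0)\ne0$.

The logistic and smooth hinge losses qualify. Assumption 1 is in force throughout. The positive constants $c$ and $C$ depend only on $k$ and its partitioned alphabet, and may change from line to line.

The workers share a random seed for free. A function on $\mathcal Z^m$, possibly vector-valued, has *cost* at most $B$ if worker 1 can compute it after a deterministic interactive protocol that broadcasts at most $B$ bits. We impose no privacy requirement. The lower bounds therefore cover private protocols too, and the upper bounds make no privacy claim.

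**Definition 1 (Random-feature learner).** Such a learner draws features $\phi_1,\dots,\phi_t:\mathcal Z^m\to\mathbb R$ from the seed, independently of the data. It outputs $\hat f=\sum_i\alpha_i\phi_i$, where $\alpha$ is an arbitrary function of the seed and the entire training set.

- It is *$\epsilon$-accurate* if $\mathbb E|\hat f(x)-f_*(x)|^2\le\epsilon$ for every training set and every $x$.
- It has *norm* at most $A$ if, after a data-independent rescaling of the features, always $\sum_i\|\phi_i\|_\infty^2\le1$ and $\sum_i\alpha_i^2\le A^2$.

This notion of accuracy is the one in the convergence theorem of Gu et al.

> **Goal:** Decide for which $k$ there are accurate random-feature learners whose norm and communication stay bounded as $m$ grows.

### 2.2 Brief Review of Doubly Stochastic Gradients

Let $\hat K$ be a random function that estimates $K_m$. The following iteration uses one fresh copy of it per step.

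> **Algorithm 1.** Set $f_1=0$. For $i=1,\dots,t$:
>
> 1. From the seed, draw a uniform example $(x_i,y_i)\in\mathcal S$ and an independent copy $\hat K_i$.
> 2. Compute $f_i(x_i)$ by evaluating $\hat K_j(x_j,x_i)$ for all $j<i$.
> 3. Set $f_{i+1}=(1-\gamma\lambda)f_i-\gamma L'(f_i(x_i),y_i)\,\hat K_i(x_i,\cdot)$.

Training uses $O(t^2)$ evaluations, and a prediction uses $t$. FDSKL takes $\hat K(x,x')=\phi(x)\phi(x')$ with a Fourier feature $\phi$.

More generally, suppose that $\hat K(x,x')=s\,\phi(x)\phi(x')$ for a random scalar $s$, that $|\hat K|\le S$, and that $\gamma\lambda<1$. Then Algorithm 1 is a random-feature learner of norm at most $MS/\lambda$. Indeed, the $i$-th term of its output is bounded by $A_i=\gamma(1-\gamma\lambda)^{t-i}MS$, and we can rescale so that $\|\phi_i\|_\infty^2=A_i/\sum_jA_j$. Thus Definition 1 covers FDSKL with any replacement features that obey its boundedness assumption.

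### 2.3 Abelian Kernels

**Definition 2 (Abelian kernel).** The base kernel is *abelian* if there are a finite abelian group $G$, maps $h_\ell:\mathcal Z_\ell\to G$ and a function $\kappa:G\to\mathbb R$ such that

$$k(z,z')=\kappa\big(h(z)-h(z')\big),\qquad h(z)=\sum_{\ell=1}^q h_\ell(z_\ell),\qquad |\kappa(g)|<1\ \text{ for } g\ne0.$$

We do not require $\kappa$ to be positive definite on all of $G$.

The condition can be checked by integer linear algebra. Write $z\sim z'$ if $k(z,z')=1$. This is an equivalence relation, and equivalent records have identical rows in $k$. Let $\iota(z)\in\bigoplus_\ell\mathbb Z^{\mathcal Z_\ell}$ concatenate the one-hot codes of the fields of $z$. Let $\Lambda$ be the lattice generated by the vectors $\iota(z)-\iota(z')$ with $z\sim z'$. An *obstruction* is a quadruple of records $(a,a',b,b')$ with

$$\iota(a)-\iota(a')-\iota(b)+\iota(b')\in\Lambda\qquad\text{and}\qquad k(a,a')\ne k(b,b').\tag{1}$$

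**Lemma 1.** *The kernel $k$ is abelian if and only if it has no obstruction.*

For example, if $k<1$ off the diagonal, then $\Lambda=0$. Such a kernel is abelian exactly when $k(z,z')$ ignores the values of the fields on which $z$ and $z'$ agree.

## 3. Theoretical Analysis

This section gives the convergence, lower-bound and complexity results. Their proofs are in Appendices A, B and C, respectively. Lemma 1 is proved in Appendix A.

### 3.1 Convergence Analysis

The first step adapts the analyses of Dai et al. and Gu et al. to a slightly biased estimator.

**Lemma 2.** *Suppose that $|\hat K|\le S$ with $S\ge1$, and that $|\mathbb E\hat K-K_m|\le\delta$ pointwise, where $0<\delta\le1/2$. Take $\gamma=\delta^2/(\lambda S^2)$ and $t=\lceil S^2\delta^{-2}\ln(1/\delta)\rceil$. Then for every $x$, Algorithm 1 satisfies*

$$\mathbb E|f_{t+1}(x)-f_*(x)|^2\le26\,\delta M^2/\lambda^2.$$

**Theorem 1.** *Let $k$ be abelian and $0<\epsilon\le M^2/\lambda^2$. For every $m$ there is an $\epsilon$-accurate random-feature learner whose features each cost at most $q\lceil\log_2|G|\rceil$ bits. Its norm is bounded independently of $m$. Its number of features and its total communication for training and one prediction are at most $\big(2M^2/(\lambda^2\epsilon)\big)^C$.*

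**Remark 1.** As in FDSKL, each feature is a cosine of one sum of local phases. The change is a signed weight, obtained by polynomial extrapolation. Signed Fourier features have been used before for indefinite kernels (Liu et al., 2021; Wang et al., 2026). The proof exploits the fact that only pairs differing in few records matter, as do the two-party protocols of Fang et al. (2025).

### 3.2 Lower Bound Analysis

Let $\alpha_*$ minimize $L(\alpha,y_0)+\lambda\alpha^2/2$ over $\alpha\in\mathbb R$. By Assumption 1, $\alpha_*\neq0$. Our main result is the following converse to Theorem 1.

**Theorem 2.** *Let $k$ be non-abelian. There is $c>0$ such that the following hold for every $m$ and every $\epsilon\le c\alpha_*^2$.*

*(a) If an $\epsilon$-accurate random-feature learner has norm at most $A$, and each feature costs at most $B$, then, whatever the number of features,*

$$B+1\ \ge\ c\,m\,(\alpha_*/A)^4 .$$

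*(b) If an $\epsilon$-accurate random-feature learner has $t$ features of joint cost at most $B$, then, whatever its norm,*

$$t^2\big(B+\log_2(2t)\big)\ \ge\ cm.$$

*(c) Suppose that an $\epsilon$-accurate predictor sees the test point only through the transcript of a $B$-bit protocol chosen independently of the training set. It may process the transcript, seed and training set arbitrarily. Then $4^B(2B+1)\ge cm$.*

*In all three parts, accuracy is needed only on training sets with one example.*

**Remark 2.** Part (b) shows that $t$ features of $B\ge1$ bits each need $tB=\Omega(m^{1/3})$. So FDSKL cannot keep a dimension-free cost by using very large or unbounded features.

The proof constructs a linear test that detects $K_m$ but nearly vanishes on every cheap feature. Fix an obstruction with $\Delta=k(a,a')-k(b,b')>0$. Let $P$ be the orthogonal projection on $\mathbb C^{\mathcal Z}$ that averages over each class of $\sim$. With $e_z$ denoting the standard basis vectors, set

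$$W_0=\tfrac12\big(e_ae_{a'}^\top+e_{a'}e_a^\top-e_be_{b'}^\top-e_{b'}e_b^\top\big),\qquad W=PW_0P,$$

$$T=\frac1m\sum_{j=1}^mP^{\otimes(j-1)}\otimes W\otimes P^{\otimes(m-j)}.\tag{2}$$

The test plants the obstruction in one record and moves all other records within their classes.

For functions on $\mathcal Z^m$, the symbols $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform probability measure. A *product function* has the form $\prod_\ell\varphi_\ell(x_{\mathcal G_\ell})$, with arbitrary complex-valued factors.

**Lemma 3.** *Let $\|\phi\|_2\le1$. Suppose that $\phi$ is a sum of product functions whose supremum norms add up to at most $R$, where $R\ge1$. Then*

$$\|T\phi\|_2\le C\left(\frac{\ln(2R)}m\right)^{1/4}.$$

A $B$-bit protocol for a function bounded by 1 gives $R=2^B$. The logarithmic dependence on $R$ is therefore what makes the communication bound linear in $m$.

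### 3.3 Complexity Analysis

The orders in parts (a) and (c) cannot be improved in general.

**Proposition 1.** *Fix $k$, $L$, $\lambda$ and $\epsilon>0$, and let $m\ge2$.*

1. *There is an $\epsilon$-accurate random-feature learner with $t=O(1)$, norm $O(1)$ and cost $O(m)$.*
2. *If $k<1$ off the diagonal, there is an $\epsilon$-accurate predictor as in Theorem 2(c) with $B=O(\log m)$.*
3. *If $k<1$ off the diagonal, Algorithm 1 with a suitable estimator on pairs of samples is $\epsilon$-accurate with $O(\log m)$ bits for training and one prediction.*

Using the indicators of the transcripts in item 2 as features gives $B=O(\log m)$ with $t$ and $A$ polynomial in $m$. Some polynomial dependence on $A$ and $t$ is thus necessary in Theorem 2(a) and (b). We do not claim that our exponents for $A$ and $t$ are optimal.

## 4. Examples

### 4.1 Gaussian Kernels on Crossed Attributes

**Corollary 1.** *Let $\psi$ be a continuous real function on a product of $q$ intervals, and let $k(z,z')=\exp(-(\psi(z)-\psi(z'))^2)$. The restriction of $k$ to every finite product grid is abelian if and only if $\psi(z)=\sum_\ell\psi_\ell(z_\ell)$ for some functions $\psi_\ell$. For every other $\psi$, Theorem 2 holds on some finite grid, and hence on the whole domain.*

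In the additive case the original Fourier features apply after local preprocessing. Within this family, FDSKL therefore already handles every kernel that has dimension-free features. Products, ratios and maxima of attributes with different owners are hard whenever they are non-additive on the domain.

The bandwidth is fixed in this statement. Suppose instead that the exponent of $k$ is divided by an integer $\sigma\le m$. Repeating each record $\sigma$ times and fixing any leftover records gives the same lower bounds with $\lfloor m/\sigma\rfloor$ in place of $m$. They are vacuous when $\sigma$ is of order $m$.

### 4.2 A Kernel That Is Easy to Learn Without Features

**Proposition 2.** *Let $\mathcal Z_1=\mathcal Z_2=S_3$, the symmetric group on three letters. Put $k((u,v),(u',v'))=1$ if $uv=u'v'$, and $1/2$ otherwise. This kernel is not abelian. Nevertheless, $K_m(x,x')$ has an unbiased $\pm1$-valued estimator that costs one bit. For fixed $L$, $\lambda$ and $\epsilon$, Algorithm 1 therefore trains and makes one prediction with $O(1)$ bits.*

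Unlike FDSKL, the pairwise methods require the workers to keep their blocks of the sampled training points. Table 1 compares the examples.

**Table 1.** Dependence on $m$, for a fixed small error and a fixed, sufficiently large norm bound.

| Base kernel | Abelian | Bits per random feature | Total bits achievable by some method |
|---|---|---|---|
| Gaussian on $\log(u/v)$, $(u,v)\in\{1,2\}\times\{1,3\}$ | Yes | $O(1)$ | $O(1)$ |
| Gaussian on $u/v$, same grid | No | $\Theta(m)$ | $O(\log m)$ |
| Kernel of Proposition 2 | No | $\Theta(m)$ | $O(1)$ |

## 5. Conclusion

For tensor powers of a fixed finite kernel, bounded-norm learning with data-independent features costs either $O(1)$ or $\Theta(m)$ bits per feature at small constant error. The cheap case is exactly shift invariance after additive recoding, in the sense of Definition 2, and a signed form of FDSKL attains it. Other kernels may still be cheap to learn, but this requires a different kind of model. The optimal dependence on the norm, and a full classification over continuous alphabets, remain open.

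## Appendix A: Proof of Theorem 1

**Proof of Lemma 1.** Suppose that $k$ is abelian. The maps $h_\ell$ define a homomorphism that sends $\iota(z)$ to $h(z)$. It vanishes on $\Lambda$, because $k(z,z')=1$ forces $h(z)=h(z')$. The first condition in (1) then gives $h(a)-h(a')=h(b)-h(b')$, which contradicts the second.

Conversely, suppose that there is no obstruction. Let $G_0=(\bigoplus_\ell\mathbb Z^{\mathcal Z_\ell})/\Lambda$. Then $k(z,z')$ is a function of the class of $\iota(z)-\iota(z')$ in $G_0$. These finitely many classes stay distinct in the finite group $G=G_0/pG_0$ if $p$ is a large multiple of the order of the torsion subgroup. Let $h_\ell$ be the image of the one-hot code. Define $\kappa$ through $k$ on the differences $h(z)-h(z')$, and as zero elsewhere. A nonzero difference has $z\not\sim z'$, so $|\kappa|<1$ there. ∎

**Proof of Lemma 2.** Write $L_i'=L'(f_i(x_i),y_i)$. Define $\bar f_1=0$ and $\bar f_{i+1}=(1-\gamma\lambda)\bar f_i-\gamma L_i'K_m(x_i,\cdot)$. For fixed $x$,

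$$f_i(x)-\bar f_i(x)=-\sum_{j<i}\gamma(1-\gamma\lambda)^{i-1-j}\,L_j'\big(\hat K_j-K_m\big)(x_j,x).$$

Given the earlier steps, $L'_j(\hat K_j-K_m)(x_j,x)$ is the sum of a term bounded by $M\delta$ and a centered term of variance at most $M^2S^2$. Hence

$$\mathbb E|f_i(x)-\bar f_i(x)|^2\le\frac{2M^2\delta^2}{\lambda^2}+\frac{2M^2S^2\gamma}\lambda=\Big(\frac{2M\delta}\lambda\Big)^2.\tag{3}$$

This also holds at $x=x_i$, which is independent of the earlier steps.

Let $L_i^*=L'(f_*(x_i),y_i)$. Optimality gives $\lambda f_*=-\mathbb E[L_i^*K_m(x_i,\cdot)]$, so $\|f_*\|_{\mathcal H}\le M/\lambda$. The difference $d_i=\bar f_i-f_*$ obeys

$$d_{i+1}=(1-\gamma\lambda)d_i-\gamma\big(L_i'K_m(x_i,\cdot)+\lambda f_*\big).$$

The last bracket has norm at most $2M$. Its expected inner product with $d_i$ is $\mathbb E[(L_i'-L_i^*)d_i(x_i)]$. Convexity gives $(L_i'-L_i^*)(f_i-f_*)(x_i)\ge0$, so by (3) this expectation is at least $-4M^2\delta/\lambda$. Therefore

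$$\mathbb E\|d_{i+1}\|_{\mathcal H}^2\le(1-\gamma\lambda)\,\mathbb E\|d_i\|_{\mathcal H}^2+8\gamma M^2\delta/\lambda+4\gamma^2M^2.$$

Unrolling gives $\mathbb E\|d_{t+1}\|_{\mathcal H}^2\le(\delta+8\delta+4\delta^2)M^2/\lambda^2\le11\delta M^2/\lambda^2$. Since $|d_{t+1}(x)|\le\|d_{t+1}\|_{\mathcal H}$, combining this with (3) bounds the error by $(8\delta^2+22\delta)M^2/\lambda^2\le 26\delta M^2/\lambda^2$. ∎

**Proof of Theorem 1.** Set $\kappa=0$ outside the differences $h(z)-h(z')$, so that $\kappa$ is even. For $0<\mu\le1/|G|$, put $\kappa_\mu(0)=1$ and $\kappa_\mu(g)=\mu\kappa(g)$ for $g\neq0$. For characters $\chi$ of $G$, the numbers

$$\pi_\mu(\chi)=|G|^{-1}\sum_g\kappa_\mu(g)\overline{\chi(g)}$$

are real and sum to 1. They are nonnegative because the term $g=0$ dominates the others.

Draw $\chi_1,\dots,\chi_m$ independently from $\pi_\mu$, and $\beta$ uniformly from $[0,2\pi]$. Put

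$$\phi(x)=\sqrt2\,\operatorname{Re}\Big(e^{\mathrm i\beta}\prod_{\ell=1}^q\prod_{j=1}^m\chi_j\big(h_\ell(x^j_\ell)\big)\Big).$$

Each worker contributes one $|G|$-th root of unity, which gives the stated cost. If $D$ counts the indices $j$ with $h(x^j)\ne h(x'^j)$, then

$$\mathbb E\,\phi(x)\phi(x')=\prod_j\kappa_\mu\big(h(x^j)-h(x'^j)\big)=\mu^DK_m(x,x').$$

We now extrapolate to $\mu=1$. Take nodes $\mu_i=i/(r|G|)$ for $1\le i\le r$, with Lagrange weights $w_i=\prod_{j\ne i}(1-\mu_j)/(\mu_i-\mu_j)$. Then

$$w:=\sum_i|w_i|\le\sum_i\frac{(r|G|)^{r-1}}{(i-1)!\,(r-i)!}\le(2e|G|)^r.$$

The number $p_D=\sum_iw_i\mu_i^D$ is the value at 1 of the polynomial interpolating $\mu^D$ at the nodes. It equals 1 when $D<r$. For every $D$ it lies in $[0,1]$. Indeed, all divided differences of $\mu^D$ on $[0,1]$ are nonnegative, so each term of Newton's formula at 1 is nonnegative, and so is the remainder.

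Choose $i$ with probability $|w_i|/w$, draw $\phi$ with $\mu=\mu_i$, and set

$$\hat K(x,x')=w\operatorname{sign}(w_i)\,\phi(x)\phi(x').$$

Then $|\hat K|\le2w$ and $\mathbb E\hat K=p_DK_m$. Fix $\vartheta\in(0,1)$ with $|\kappa(g)|\le\vartheta$ for $g\ne0$. The bias is zero if $D<r$, and at most $|K_m|\le\vartheta^r$ otherwise.

Take $\delta=\epsilon\lambda^2/(26M^2)$ and the least $r$ with $\vartheta^r\le\delta$. Then $S=2w$ satisfies $1\le S\le\delta^{-C}$. Lemma 2 and the bounds of Section 2.2 complete the proof. ∎

## Appendix B: Proof of Theorem 2

The matrices $W$ and $T$ are real and symmetric. The absolute values of the entries of $W$ sum to at most 2, and $P$ is doubly stochastic. Hence $\|W\|,\|T\|\le2$, and

$$\sum_{x'}|T(x,x')|\le2\quad\text{for every }x.\tag{4}$$

A *product state* is a matrix $\rho=\rho_1\otimes\dots\otimes\rho_q$, where each $\rho_\ell$ is Hermitian positive semidefinite on $\mathbb C^{\mathcal Z_\ell}$ with trace 1. Define

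$$H(\rho)^2=\sum_z\Big(\sqrt{\rho(z,z)}-n^{-1/2}\Big)^2,\qquad\nu(\rho)^2=H(\rho)^2+\operatorname{tr}\big((I-P)\rho\big).$$

The first lemma concerns a single record. It says that a product state can detect the obstruction only if its diagonal is nonuniform or it fails to respect $\sim$.

**Lemma 4.** *Every product state satisfies $|\operatorname{tr}(W\rho)|\le C\nu(\rho)$.*

**Proof.** Write $\nu=\nu(\rho)$. Since $|\operatorname{tr}(W\rho)|\le2$, we may assume $\nu<1/(2\sqrt n)$, so the diagonal of $\rho$ is positive. From $\rho^2\preceq\rho$ we get

$$\|\rho-P\rho P\|_F\le2\|(I-P)\rho\|_F\le2\nu.$$

It therefore suffices to show that $\rho(a,a')-\rho(b,b')=O(\nu)$.

Choose unit vectors $\xi_{\ell,u}$ such that $\rho_\ell(u,u')=\sqrt{\rho_\ell(u,u)\rho_\ell(u',u')}\;\xi_{\ell,u'}^*\xi_{\ell,u}$. Let $\xi_z=\bigotimes_\ell\xi_{\ell,z_\ell}$. Then $n\rho(z,z')=\xi_{z'}^*\xi_z+O(\nu)$.

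If $z\sim z'$, then $e_z-e_{z'}\in\ker P$, and so

$$\Big\|\sqrt{\rho(z,z)}\,\xi_z-\sqrt{\rho(z',z')}\,\xi_{z'}\Big\|^2=(e_z-e_{z'})^\top\rho\,(e_z-e_{z'})\le2\nu^2.$$

Thus $\|\xi_z-\xi_{z'}\|=O(\nu)$, and $\prod_\ell|\xi_{\ell,z_\ell'}^*\xi_{\ell,z_\ell}|\ge1-O(\nu^2)$. Every factor is at most 1, so every factor obeys the same lower bound. Consequently $\xi_{\ell,z_\ell}$ is within $O(\nu)$ of a unimodular multiple of $\xi_{\ell,z'_\ell}$.

Form a graph on $\mathcal Z_\ell$ by joining $z_\ell$ and $z_\ell'$ whenever $z\sim z'$. Fix a root in each component, and let $[u]$ be the root of the component of $u$. Following paths from the roots gives unimodular numbers $\zeta_{\ell,u}$ with $\xi_{\ell,u}=\zeta_{\ell,u}\xi_{\ell,[u]}+O(\nu)$. Put $\zeta(z)=\prod_\ell\zeta_{\ell,z_\ell}$. For all $z,z'$,

$$\xi_{z'}^*\xi_z=\zeta(z)\overline{\zeta(z')}\,\prod_\ell\xi_{\ell,[z_\ell']}^*\xi_{\ell,[z_\ell]}+O(\nu).\tag{5}$$

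We compare the right side of (5) for the pairs $(a,a')$ and $(b,b')$.

*The phases.* For $z\sim z'$ the product in (5) equals 1, so $\zeta(z)\overline{\zeta(z')}=1+O(\nu)$. The numbers $\zeta_{\ell,u}$ define a homomorphism from integer vectors to the unit circle that sends $\iota(z)$ to $\zeta(z)$. The vector in (1) is a fixed integer combination of generators of $\Lambda$. Hence

$$\zeta(a)\overline{\zeta(a')}=\zeta(b)\overline{\zeta(b')}+O(\nu).$$

*The products.* Every vector of $\Lambda$ sums to zero over each component of each graph. By (1), the multisets $\{[a_\ell],[b'_\ell]\}$ and $\{[a'_\ell],[b_\ell]\}$ therefore coincide. Either $[a_\ell]=[a'_\ell]$ and $[b_\ell]=[b'_\ell]$, or $[a_\ell]=[b_\ell]$ and $[a'_\ell]=[b'_\ell]$. In both cases the $\ell$-th factor in (5) is the same for the two pairs. ∎

The next lemma passes from one record to $m$ records.

**Lemma 5.** *Let $v_i=\bigotimes_\ell v_{i,\ell}\in\mathbb C^{\mathcal Z}$ be finitely many vectors, and let $g_i\ge0$ and $0<\theta<1$. Put*

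$$Q=\sum_ig_iv_iv_i^*,\qquad r_i=\frac1n\Big(\sum_z|v_i(z)|\Big)^2,\qquad\Gamma=\max_\rho\sum_ig_i\,(v_i^*\rho v_i)^{1-\theta}\,r_i^\theta,$$

*where the maximum is over product states. Every product function with $\|\phi\|_\infty\le1$ satisfies $\langle\phi,Q^{\otimes m}\phi\rangle\le\Gamma^m$.*

**Proof.** For indices $i_1,\dots,i_j$ and $y\in\mathcal Z^{m-j}$, define

$$\phi^{(j)}(y)=\sum_{x^1,\dots,x^j}\overline{v_{i_1}(x^1)\cdots v_{i_j}(x^j)}\;\phi(x^1,\dots,x^j,y),\qquad p_j=n^{-m}\sum_y|\phi^{(j)}(y)|^2.$$

Boundedness of $\phi$ gives $p_0\le1$ and $p_m\le\prod_jr_{i_j}$. Therefore

$$\langle\phi,Q^{\otimes m}\phi\rangle=\sum_{i_1,\dots,i_m}p_m\prod_jg_{i_j}\ \le\ \sum_{i_1,\dots,i_m}p_m^{1-\theta}\prod_jg_{i_j}r_{i_j}^\theta.\tag{6}$$

Each $\phi^{(j)}$ factors over workers, because $\phi$ and the $v_i$ do. If $p_{j-1}>0$, the matrix with entries

$$\sum_y\phi^{(j-1)}(z,y)\overline{\phi^{(j-1)}(z',y)},$$

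divided by its trace, is thus a product state $\rho$. It depends only on $i_1,\dots,i_{j-1}$, and $p_j=p_{j-1}\,v_{i_j}^*\rho v_{i_j}$. If $p_{j-1}=0$, then $p_j=0$. In either case,

$$\sum_{i_j}p_j^{1-\theta}g_{i_j}r_{i_j}^\theta\le\Gamma\,p_{j-1}^{1-\theta}.$$

Apply this to (6) for $j=m,m-1,\dots,1$. ∎

Let $\Pi_\eta$ project onto the eigenspaces of $T$ whose eigenvalues have absolute value at least $\eta$.

**Lemma 6.** *For every product function with $\|\phi\|_\infty\le1$ and every $\eta>0$, we have $\|\Pi_\eta\phi\|_2^2\le2e^{-c\eta^4m}$.*

**Proof.** Since $\|T\|\le2$, assume $\eta\le2$.

*Step 1: the vectors.* For each $\ell$, take finitely many complex vectors whose rank-one matrices span the Hermitian matrices on $\mathbb C^{\mathcal Z_\ell}$. Multiply the vectors by the inverse square root of the sum of these matrices. Their tensor products over $\ell$ are vectors $w_i$ such that $\sum_iw_iw_i^*=I$ and the $w_iw_i^*$ span all Hermitian matrices on $\mathbb C^{\mathcal Z}$. Hence there is $c_0\in(0,1/2]$ such that every Hermitian $D$ with $\|D\|\le3c_0$ can be written as $\sum_id_iw_iw_i^*$ with $d_i\in[-1,1]$.

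For $0<\theta\le1/2$, apply this to

$$D=c_0\big(\sqrt\theta\,W-(I-P)\big).$$

In Lemma 5, use the vectors $\sqrt{1-\theta}\,e_z$ with weight 1 and the vectors $\sqrt\theta\,w_i$ with weight $1+d_i$. This gives $Q=I+\theta D\succeq0$.

*Step 2: the bound on $\Gamma$.* The weighted AM–GM inequality gives $p^{1-\theta}r^\theta\le(1-2\theta)p+2\theta\sqrt{pr}$. So the basis vectors contribute

$$(1-\theta)\sum_z\rho(z,z)^{1-\theta}n^{-\theta}\le(1-\theta)\big(1-\theta H(\rho)^2\big).$$

For the other vectors, use $p^{1-\theta}r^\theta\le p+\theta r$, together with $\frac1n(\sum_z|w_i(z)|)^2\le w_i^*w_i$ and $\sum_iw_i^*w_i=n$. They contribute at most

$$\theta\sum_i(1+d_i)\big(w_i^*\rho w_i+\theta\,w_i^*w_i\big)\le\theta\big(1+\operatorname{tr}(D\rho)+2n\theta\big).$$

Since $c_0\le1-\theta$, Lemma 4 now yields

$$\Gamma\le1+c_0\theta\,\max_{\nu\ge0}\big(C\sqrt\theta\,\nu-\nu^2\big)+2n\theta^2\le1+C_1\theta^2.$$

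By Lemma 5, $\langle\phi,Q^{\otimes m}\phi\rangle\le e^{C_1\theta^2m}$.

*Step 3: the spectral tail.* Choose an orthonormal basis that diagonalizes the commuting matrices $P$ and $W$. Its $m$-fold tensor products diagonalize both $T$ and $Q^{\otimes m}$.

If one factor of such a tensor lies in $\ker P$, then $T$ annihilates the tensor. Otherwise, let $\sigma_1,\dots,\sigma_m\in[-2,2]$ be the eigenvalues of $W$ on the factors. The eigenvalue of $T$ is their mean $\bar\sigma$. With $\tau=c_0\theta^{3/2}\le1/4$, the eigenvalue of $Q^{\otimes m}$ is

$$\prod_j(1+\tau\sigma_j)\ge\exp\big(m\tau\bar\sigma-4m\tau^2\big).$$

Here we used $\ln(1+s)\ge s-s^2$ for $|s|\le1/2$.

Put $C_2=C_1+1$, and note that $4\tau^2\le\theta^2$. Since $Q^{\otimes m}\succeq0$, the component of $\phi$ in the eigenspaces of $T$ with eigenvalue at least $\eta$ has squared norm at most

$$\exp\big(-m(c_0\theta^{3/2}\eta-C_2\theta^2)\big).$$

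Take $\sqrt\theta=c_0\eta/(2C_2)\le1/2$. The bound becomes $e^{-C_2\theta^2m}=e^{-c\eta^4m}$. The same argument with $-W$ handles the eigenvalues at most $-\eta$. ∎

**Proof of Lemma 3.** The triangle inequality and Lemma 6 give $\|\Pi_\eta\phi\|_2^2\le\min\{1,2R^2e^{-c\eta^4m}\}$. Let $s_0=\sqrt{\ln(2R^2)/(cm)}$. Then

$$\|T\phi\|_2^2=\int_0^\infty\|\Pi_{\sqrt s}\,\phi\|_2^2\,ds\le s_0+\int_{s_0}^\infty e^{-cm(s-s_0)^2}ds\le C\sqrt{\frac{\ln(2R)}m}.\qquad∎$$

**Proof of Theorem 2.** The transcripts of a $B$-bit protocol partition $\mathcal Z^m$ into at most $2^B$ sets, each a Cartesian product over workers. On each set, the output depends only on worker 1's block. A function $\phi$ of cost $B$ is therefore a sum of at most $2^B$ product functions, each bounded by $\|\phi\|_\infty$.

On the training set $\{(x',y_0)\}$, the minimizer is $f_*=\alpha_*K_m(x',\cdot)$. Let $F(x,x')$ be the prediction at $x$ for this training set, divided by $\alpha_*$. We use the same seed for all $x'$. Put $\delta=\Delta/(12n)\le1$, and take $c\le\delta^2$. Accuracy then gives

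$$\mathbb E\big(F(x,x')-K_m(x,x')\big)^2\le\delta^2,\qquad\mathbb EF(x,x')^2\le4.$$

Define $J(F)=n^{-m}\sum_{x,x'}T(x,x')F(x,x')$. Since $Pk=kP=k$, we have $\operatorname{tr}(Wk)=\Delta$ and $\operatorname{tr}(Pk)=n$. Thus (2) gives $J(K_m)=\Delta/n=12\delta$, and (4) gives

$$\mathbb EJ(F)\ge10\delta.\tag{7}$$

*(a)* Fix the seed, and regard each $\alpha_i$ as a function of $x'$. Apply Lemma 3 to each nonzero $\phi_i/\|\phi_i\|_\infty$ with $R=2^B$. By Cauchy–Schwarz,

$$|\alpha_*J(F)|=\Big|\sum_i\langle\alpha_i,T\phi_i\rangle\Big|\le A\Big(\sum_i\|T\phi_i\|_2^2\Big)^{1/2}\le CA\Big(\frac{B+1}m\Big)^{1/4}.$$

Together with (7), this proves (a).

*(b)* For each seed, take an orthonormal basis $\tilde\phi_i$ of the span of the features. It has at most $t$ elements. Write $F(x,x')=\sum_i\tilde\alpha_i(x')\tilde\phi_i(x)$. Then $\sum_i\|\tilde\alpha_i\|_2^2$ is the uniform average of $F^2$, so its expectation is at most 4.

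Let $U=\{x:\sum_i\tilde\phi_i(x)^2\le t/\delta^2\}$. By Markov's inequality, its complement has uniform measure at most $\delta^2$. By (4), the measure $n^{-m}|T(x,x')|$ has total mass at most 2, and it gives mass at most $2\delta^2$ to $\{x\notin U\}$. Cauchy–Schwarz over this measure and the seed gives

$$\mathbb E\,|J(F\,\mathbf 1_{x\notin U})|\le\sqrt8\,\sqrt{2\delta^2}=4\delta.$$

Each function $\tilde\phi_i\mathbf 1_U$ is determined by the feature vector, so it costs at most $B$. Its $L^2$ norm is at most 1, and its supremum is at most $\sqrt t/\delta$. Lemma 3 therefore applies with $R=2^B\sqrt t/\delta$. Using (7),

$$6\delta\le\mathbb E\sum_i\big\langle\tilde\alpha_i,T(\tilde\phi_i\mathbf 1_U)\big\rangle\le C\sqrt t\,\Big(\frac{B+\log_2(2t)}m\Big)^{1/4}.$$

This proves (b).

*(c)* The predictor is a linear combination of the indicators of the at most $2^B$ transcripts. Apply (b) with $t=2^B$. ∎

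## Appendix C: Proofs for the Complexity Analysis and Examples

**Proof of Proposition 1.** Take a small constant $\delta$ depending on $\epsilon$, $M$ and $\lambda$.

*Item 1.* Draw a centered Gaussian process with covariance $K_m$. Clip it at a level, depending only on $\delta$, that changes a standard normal variable by at most $\delta/2$ in $L^2$. The resulting bounded feature satisfies $|\mathbb E\phi(x)\phi(x')-K_m(x,x')|\le\delta$. It can be evaluated by broadcasting $x$, which takes $O(m)$ bits. Apply Lemma 2.

For items 2 and 3, fix a constant $r$ such that $|K_m(x,x')|\le\delta$ whenever $x$ and $x'$ differ in more than $r$ records.

*Item 2.* Each worker broadcasts a random hash of its block of $x$. Given a training point $x'$, the predictor searches, for each $\ell$, the at most $(Cm)^r$ strings within Hamming distance $r$ of $x'_{\mathcal G_\ell}$. Hashes of $O(\log m)$ bits make the probability of any false match at most $\delta^2$.

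If every block has a match, the predictor evaluates the kernel at the matched sample. Otherwise it uses zero. This estimates $K_m(x,x')$ with $L^2$ error at most $3\delta$. By the optimality condition in Appendix A, $f_*$ is a combination of kernel functions at training points whose absolute coefficients sum to at most $M/\lambda$. The prediction thus has $L^2$ error at most $3\delta M/\lambda$.

*Item 3.* Given $x$ and $x'$, each worker lists the positions where its two blocks differ, or reports that there are more than $r$. After such a report, output zero. Otherwise the workers reveal the listed records and compute $K_m(x,x')$ exactly. The cost is $O(\log m)$ and the bias is at most $\delta$. Apply Lemma 2 with $S=1$. ∎

**Proof of Corollary 1.** If $\psi$ is additive, then on any grid it is a homomorphism applied to $\iota(z)$, and this homomorphism vanishes on $\Lambda$. The first condition in (1) implies $\psi(a)-\psi(a')=\psi(b)-\psi(b')$, so there is no obstruction.

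Conversely, suppose that no grid has an obstruction. Fix $\ell$ and two values $u,u'$ of that field, and write $z_{-\ell}$ for the other fields. The vector $\iota(u,z_{-\ell})-\iota(u',z_{-\ell})$ does not depend on $z_{-\ell}$. Hence neither does $|\psi(u,z_{-\ell})-\psi(u',z_{-\ell})|$. By continuity and connectedness, the signed difference is constant too. Changing one field at a time from a base point shows that $\psi$ is additive.

Finally, a learner on the whole domain restricts to a learner on any grid. ∎

**Proof of Proposition 2.** The kernel is the average of the constant kernel and the indicator of an equivalence relation, so it satisfies Assumption 1.

If it were abelian, then $h_1(u)+h_2(v)=\Phi(uv)$ for an injective map $\Phi:S_3\to G$. With $e$ the identity, this gives $\Phi(uv)=\Phi(u)+\Phi(v)-\Phi(e)=\Phi(vu)$. This is impossible, since $S_3$ is not commutative.

For the estimator, worker 1 forms the string $s=\big((u'^j)^{-1}u^j\big)_j$, and worker 2 forms $s'=\big(v'^j(v^j)^{-1}\big)_j$. The strings agree at $j$ exactly when $u^jv^j=u'^jv'^j$. From the seed, draw a uniform subset $V\subseteq\{1,\dots,m\}$ and a uniform function $\Psi:S_3^V\to\{\pm1\}$. Worker 2 sends the bit $\Psi(s'_V)$, and worker 1 outputs $\Psi(s_V)\Psi(s'_V)$. The expectation of the output is $\Pr[s_V=s'_V]=K_m(x,x')$. Lemma 2 gives the final claim. ∎
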